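\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\frob}{\mathsf{F}}
\newcommand{\NSP}{\mathrm{NSP}}
\newcommand{\RNSP}{\mathrm{RNSP}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\semi}[1]{|\!|\!| #1 |\!|\!|}
\newcommand{\topic}[1]{\medskip\noindent\textsc{#1.}}
\newcommand{\btopic}[1]{\medskip\noindent\textbf{#1.}}
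\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{The cost of mending a matrix in compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aigner-Horev, Hefetz, and Trushkin showed that independent noise gives the null space property to any matrix with bounded entries and sufficiently many rows. We ask whether a smaller perturbation suffices if it may be designed for the given matrix. Suppose that $m$ and $n/m$ exceed an absolute constant and that $\log m\le s\le cm/\log(n/m)$, for a small absolute constant $c>0$. We prove that some $m\times n$ sign matrix lies at Frobenius distance $\Omega(\sqrt{ns\log(n/m)})$ from every matrix with the null space property of order $s$. Independent noise of this order mends every matrix with entries in $[-1,1]$, so in the worst case no perturbation improves on it by more than a constant factor. The lower bound persists if one may also rescale the columns and add any matrix of rank less than $cs\log(n/s)$. For $s$ between a large constant and $\log m$, and $\log n\le m^{1/3}$, the worst-case squared distance has order $ns\min\{\log(n/m),\,s\log n/\log m\}$.
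\end{abstract}

\maketitle

\section{Introduction}

\topic{Synopsis}
A matrix allows every $s$-sparse vector to be reconstructed by $\ell_1$-minimisation exactly when it has the \emph{null space property} (NSP) of order $s$. Aigner-Horev, Hefetz, and Trushkin~\cite{AHT} proved that a fixed \emph{seed} matrix $M\in\R^{m\times n}$ can be ``mended'', that is, made to satisfy a robust form of this property, by adding independent noise to its entries. For a seed with entries in $[-1,1]$ and $m$ at least a large multiple of $s\log n$, their results show that sub-gaussian noise of standard deviation $O(\sqrt{s\log n/m})$ is enough.

Independent noise makes no use of the seed, and one might expect to do better by other means. The entries of the perturbation could be correlated, or computed from $M$. The columns could be rescaled, a few well-chosen measurements could be substituted, or the decoder could be changed. We determine, up to constant factors, how much these options gain in the worst case. Our findings, stated precisely in Section~\ref{sec:results}, are as follows. In all three, $m$, $n/m$, and $m/(s\log(n/s))$ are assumed to exceed a large constant.

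\begin{enumerate}
\item[\textbf{1.}] If $s\ge\log m$, then some sign matrix cannot be mended by any perturbation whose entries have root mean square below $c\sqrt{s\log(n/m)/m}$. Independent noise attains this order for every seed with entries in $[-1,1]$. See Corollaries~\ref{cor:random} and~\ref{cor:distance}.

\item[\textbf{2.}] The lower bound survives arbitrary column rescaling together with an arbitrary correction of rank less than $cs\log(n/s)$. It applies to every decoder with a constant-factor $\ell_1/\ell_1$ guarantee. It even holds for a seed that already has the restricted isometry property of order $\Omega(s)$. See Theorem~\ref{thm:main}, Remark~\ref{rem:decoder}, and Corollary~\ref{cor:RIP}.

\item[\textbf{3.}] For smaller $s$ there is room for improvement. If $m\le n^{1-\eps}$, $\log n\le m^{1/3}$, and $s$ lies between a large constant and $\log m$, then a single sparse perturbation mends all seeds with entries in $[-1,1]$ and saves a factor of order $(\log m)/s$ in mean square. No perturbation saves more in the worst case. See Corollary~\ref{cor:distance}.
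\end{enumerate}

\topic{NSPs and RIP}
For $v\in\R^n$ and $S\subseteq[n]$, let $v_S$ agree with $v$ on $S$ and vanish on $\bar S:=[n]\setminus S$. A matrix $A\in\R^{m\times n}$ satisfies $\NSP(s)$ if $\|v_S\|_1<\|v_{\bar S}\|_1$ for all non-zero $v\in\ker A$ and all $|S|\le s$; see~\cite[Chapter~4]{FR}. It satisfies the \emph{robust} property $\ell_2$-$\RNSP(s,\rho,\tau)$, where $0<\rho<1$ and $\tau>0$, if
\begin{equation}\label{eq:rnsp}
\|v_S\|_2\le\frac{\rho}{\sqrt s}\|v_{\bar S}\|_1+\tau\|Av\|_2
\qquad\text{for all } v\in\R^n,\ |S|\le s.
\end{equation}
Our lower bound concerns a much weaker requirement. For $\rho\ge1$, we say that $A$ satisfies $\NSP(s,\rho)$ if
\begin{equation}\label{eq:weak}
\|v_S\|_1\le\rho\|v_{\bar S}\|_1\qquad\text{for all } v\in\ker A,\ |S|\le s.
\end{equation}
Property~\eqref{eq:rnsp} implies $\NSP(s)$, which implies~\eqref{eq:weak}. Finally, $A$ has the \emph{restricted isometry property} (RIP) of order $s$ with parameter $\delta$ if $(1-\delta)\|x\|_2\le\|Ax\|_2\le(1+\delta)\|x\|_2$ for every $s$-sparse $x$.

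\topic{Smoothed analysis in Compressed Sensing}
The study of randomly perturbed worst-case inputs goes back to Spielman and Teng~\cite{ST}. In~\cite{AHT}, the seed is measured in two ways: by its largest entry in absolute value, $\|M\|_\infty$, and by the largest Frobenius norm of an $m\times s$ submatrix, $\|M\|_{\frob,s}$. Let $R$ have independent centred entries of variance one and bounded sub-exponential norm, and fix $\rho$ and $\tau$. By~\cite[Corollary~1.11]{AHT}, the matrix $M+R$ satisfies~\eqref{eq:rnsp} with probability $1-e^{-\Omega(m)}$ once
\begin{equation}\label{eq:AHT}
m\ge C\Big(s\log(en/s)+\min\big\{\|M\|_{\frob,s}^2,\ \|M\|_\infty^2\,s\log n\big\}\Big).
\end{equation}
Much heavier tails are also allowed there, subject to a further polylogarithmic lower bound on $m$. No lower bound involving the seed is given in~\cite{AHT}.

\topic{Lower bounds in Compressed Sensing}
A matrix satisfying $\NSP(s)$ has $\Omega(s\log(n/s))$ rows. Versions of this fact are due to Garnaev and Gluskin~\cite{GG}, Linial and Novik~\cite{LN}, Do Ba, Indyk, Price, and Woodruff~\cite{DIPW}, and Foucart, Pajor, Rauhut, and Ullrich~\cite{FPRU}. These results say when the set of good matrices is empty. They do not say how far one can be from this set when it is not.

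Particular bad matrices are also well studied. Nearly repeated columns are a familiar obstacle to $\ell_1$ methods. Zhang, Wainwright, and Jordan~\cite{ZWJ} give designs that defeat coordinate-separable penalties, and Kelner, Koehler, Meka, and Rohatgi~\cite{KKMR} give Gaussian designs that defeat preconditioned versions of the Lasso. In these works the estimator may be changed, but the measurements may not. In the other direction, Herman and Strohmer~\cite{HS} study how far the guarantees for a good matrix survive a perturbation.

\topic{Oblivious and adaptive perturbations}
A perturbation chosen with knowledge of the input can be far more useful than one that ignores it. Derezi\'nski, Mahoney, Meyer, and Musco~\cite{DMMM} recently proved an exponential gap between the two for solving linear systems by matrix-vector products. Our results show that, for $s\ge\log m$, there is no such gap in the worst-case size of a perturbation that yields the NSP. They are in the spirit of matrix rigidity~\cite{Val}, with the NSP in place of low rank.

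\subsection{Our results}\label{sec:results}
The main result is Theorem~\ref{thm:main}. We first state two of its consequences, together with the upper bounds that they match.

\btopic{Notation}
Logarithms are natural, $\|\cdot\|_\frob$ is the Frobenius norm, and $\ball$ is the closed Euclidean unit ball of $\R^m$. A set is \emph{$\gamma$-separated} in a seminorm if any two of its points are at distance greater than $\gamma$. For $2\le m\le n$, put
\begin{equation}\label{eq:Lambda}
\Lambda=\Lambda(m,n,s):=\min\Big\{\log\frac nm,\ \frac{s\log n}{\log m}\Big\}.
\end{equation}
In particular, $\Lambda=\log(n/m)$ whenever $s\ge\log m$. The constants $c,C>0$ may differ between statements, and are absolute unless a dependence is indicated.

\btopic{Random perturbations}
The first consequence assumes nothing about the noise beyond a bound on its mean square. The law of $R$ may depend on the seed, and its entries may be dependent.

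\begin{corollary}\label{cor:random}
Let $m\ge C$, $n\ge Cm$, and $K>0$. There is a seed $M\in\{\pm K\}^{m\times n}$ such that, for $\log m\le s\le m$, every random matrix $R$ with $\Ex\|R\|_\frob^2\le\sigma^2mn$ obeys
\[
\Pr\{M+R\text{ satisfies }\NSP(s)\}\le\frac{C\sigma^2m}{K^2s\log(n/m)}.
\]
\end{corollary}

Thus, for $s\ge\log m$ and $m\le n^{1-\eps}$, no choice of centred unit-variance noise improves the term $\|M\|_\infty^2s\log n$ in~\eqref{eq:AHT} by more than a constant factor. The following refinement of~\eqref{eq:AHT} for sign noise, proved in Appendix~\ref{app:signs}, matches Corollary~\ref{cor:random} for larger $m$ as well.

\begin{proposition}\label{prop:signs}
Let $s\le m\le n$ and $K\ge1$, and let $M\in\R^{m\times n}$ satisfy $\|M\|_{\frob,s}\le K\sqrt{ms}$, as is the case when $\|M\|_\infty\le K$. Let $R$ be uniform in $\{\pm1\}^{m\times n}$. If $m\ge CK^2s\log(en/m)$, then $M+R$ satisfies $\ell_2$-$\RNSP(s,1/2,32/\sqrt m)$ with probability at least $1-e^{-m/1024}$.
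\end{proposition}

\begin{remark}
These two statements also settle how far the Frobenius alternative in~\eqref{eq:AHT} can be improved, in the range of Corollary~\ref{cor:random} and for $m\ge Cs\log(en/m)$. That alternative admits $\|M\|_{\frob,s}=O(\sqrt m)$. For sign noise, Proposition~\ref{prop:signs} admits $\|M\|_{\frob,s}\le cm/\sqrt{\log(en/m)}$. The seed of Corollary~\ref{cor:random} has $\|M\|_{\frob,s}=K\sqrt{ms}$, so no centred unit-variance noise admits a larger order.
\end{remark}

\btopic{Designed perturbations}
Define the worst-case cost of mending by
\[
\Delta(m,n,s):=\sup_{M\in[-1,1]^{m\times n}}\ \inf\big\{\|E\|_\frob:\ M+E\text{ satisfies }\NSP(s)\big\}.
\]

\begin{corollary}\label{cor:distance}
Let $n\ge Cm$ and $C\le s\le cm/\log(n/m)$. If $s<\log m$, assume also that $\log n\le m^{1/3}$. Then
\[
c\,ns\Lambda\le\Delta(m,n,s)^2\le C\,ns\Lambda.
\]
\end{corollary}

The second term of~\eqref{eq:Lambda} is attained by a sparse perturbation with large entries, which does not depend on the seed. It is constructed in Appendix~\ref{app:sparse}.

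\begin{proposition}\label{prop:sparse}
Let $C\le m\le n$, $\log n\le m^{1/3}$, and $1\le s\le\log m$. There is $X\in\{0,1\}^{m\times n}$, with at most $129\log n/\log m$ ones in each column, such that $M+5sX$ satisfies $\NSP(s)$ for every $M\in[-1,1]^{m\times n}$.
\end{proposition}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every $\rho\ge1$ there are $c,C>0$ such that, whenever $m\ge C$ and $n\ge Cm$, some $M\in\{\pm1\}^{m\times n}$ has the following property. Let $C\le s\le m$, let $E,W\in\R^{m\times n}$, and let $D\in\R^{n\times n}$ be diagonal and non-singular. If $(M+E+W)D$ satisfies $\NSP(s,\rho)$, then
\[
\|E\|_\frob^2\ge c\,ns\Lambda\qquad\text{or}\qquad\rank W\ge c\,s\log(n/s).
\]
\end{theorem}

\begin{remark}
Both corollaries use Theorem~\ref{thm:main} with $\rho=1$, $W=0$, and $D$ the identity. For Corollary~\ref{cor:random}, multiply the seed by $K$. The event in question forces $\|R\|_\frob^2\ge cK^2ns\log(n/m)$, and Markov's inequality applies. The lower bound in Corollary~\ref{cor:distance} is immediate. For the upper bound, let $\sigma^2:=Cs\log(en/m)/m\le1$, with $C$ as in Proposition~\ref{prop:signs}. Applying that proposition to $M/\sigma$ with $K=1/\sigma$ gives a sign matrix $R$ for which $M+\sigma R$ satisfies $\NSP(s)$. Hence $\Delta^2=O(ns\log(n/m))$. If $s<\log m$, Proposition~\ref{prop:sparse} also gives $\Delta^2=O(ns^2\log n/\log m)$.
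\end{remark}

\begin{remark}
The rank alternative has the right order too. If $m\ge Cs\log(n/s)$, then any seed is mended by overwriting $O(s\log(n/s))$ of its rows with a matrix satisfying $\NSP(s)$.
\end{remark}

\begin{remark}\label{rem:decoder}
Suppose that some map $\Phi:\R^m\to\R^n$, efficient or not, has the $\ell_1/\ell_1$ guarantee
\[
\|x-\Phi(Ax)\|_1\le\rho\min_{|S|\le s}\|x_{\bar S}\|_1\qquad\text{for all }x\in\R^n.
\]
Then $\Phi(0)=0$, and taking $x\in\ker A$ shows that $A$ satisfies $\NSP(s,\rho)$; this observation is from~\cite{CDD}. Theorem~\ref{thm:main} therefore applies to all such decoders.
\end{remark}

The seed in Theorem~\ref{thm:main} has repeated columns. Since the theorem tolerates a low-rank term, this feature can be removed. A seed may be an excellent measurement matrix for sparsity $\Omega(s)$ and still have the worst possible order of mending cost for sparsity $s$. The following is proved in Section~\ref{sec:RIP}.

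\begin{corollary}\label{cor:RIP}
For every $\delta\in(0,1)$ there are $c,C>0$ such that the following holds if $n\ge Cm$, $C\le s\le m$, and $s\log(n/s)\le m$. There is $M'\in[-2,2]^{m\times n}$ such that $M'/\sqrt m$ has RIP of order $\lfloor cs\rfloor$ with parameter $\delta$, and yet $\|E\|_\frob^2\ge c\,ns\Lambda$ whenever $(M'+E)D$ satisfies $\NSP(s)$ for some non-singular diagonal $D$.
\end{corollary}

\subsubsection{Overarching argument}
Ignore $W$ and $D$ for the moment, take $s\ge\log m$, and suppose that every column moves by at most $\delta$. The seed is $M=[B\ B]$, where $B$ is a typical sign matrix. Let $Q$ be the symmetric convex hull of the columns of $A=M+E$, and let $t$ be a small multiple of $\sqrt{\log(n/m)}$.

The kernel of $M$ contains $\exp(\Omega(s\log(n/s)))$ sparse vectors of unit $\ell_1$-norm that are far from one another. With suitable signs, their images under $A$ have Euclidean length $O(\delta/\sqrt s)$. If $A$ has the NSP, these images remain far apart in the norm with unit ball $Q$. If $Q$ contained $t\ball$, we would conclude at once that $\delta=\Omega(t\sqrt s)$.

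However, $Q$ need not contain any ball: the perturbation can erase $\lfloor\delta^2\rfloor$ entire rows. What we prove instead is an inclusion
\begin{equation}\label{eq:cover}
t\ball\subseteq\cN+Q+\eta t\ball,
\end{equation}
where $\eta$ is a small constant and $\cN$ is a finite set. When $\delta$ is a small multiple of $t\sqrt s$, the quantity $\log|\cN|$ is a small multiple of $s\log(n/s)$. Iterating~\eqref{eq:cover} to shrink the last term would cost a factor $|\cN|$ at each of an unbounded number of scales. Lemma~\ref{lem:scales} shows that one application is enough: it bounds the number of separated images by $|\cN|$, which is a contradiction.

\subsubsection{Our contribution}\leavevmode

\btopic{A lower bound for all perturbations}
We know of no earlier estimate of the worst-case distance from a bounded matrix to the matrices with the NSP. Theorem~\ref{thm:main} is a deterministic statement about every matrix near the seed. It therefore limits every strengthening of~\cite{AHT} that proceeds by changing the noise. Taking $E=0$ and $W=A-M$ recovers the classical bound $m=\Omega(s\log(n/s))$ in the range of the theorem.

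\btopic{Comparison with previous results}
Packing sparse vectors in a quotient norm is the method of~\cite{FPRU}; see also~\cite{DIPW,LN}. There the packing is bounded by comparing volumes in $\R^m$, which gives nothing once $m\gg s\log(n/s)$. Lemma~\ref{lem:scales} takes the place of that comparison. Its proof adds separated sets that live at two scales, a device also used in the study of entropy duality~\cite{AMS}.

Random sign polytopes are known to contain a constant multiple of $[-1,1]^m\cap\sqrt{\log(n/m)}\,\ball$; see~\cite{LPRT,GLT}. We need a statement that remains true after an adversary discards a constant fraction of the vertices, and Proposition~\ref{prop:cover} supplies one.

The two upper bounds use known techniques and are included to show that Theorem~\ref{thm:main} is tight. Proposition~\ref{prop:signs} combines sparsification, as used in~\cite{LM,Oli}, with random rounding against a Frobenius norm, as used by Livshyts~\cite{Liv}. Proposition~\ref{prop:sparse} adapts the expander argument of Berinde, Gilbert, Indyk, Karloff, and Strauss~\cite{BGIKS}.

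\section{Packings at two scales}

The following lemma turns~\eqref{eq:cover} into a packing bound. It requires no lower bound on the inradius of $Q$.

\begin{lemma}\label{lem:scales}
Let $\semi{\cdot}$ be a seminorm on $\R^m$ with closed unit ball $Q$. Let $t>0$, $0<\gamma\le1$, and $\eta:=\gamma/12$. If~\eqref{eq:cover} holds for a finite set $\cN$, then every set $T\subseteq Q\cap\eta t\ball$ that is $\gamma$-separated in $\semi{\cdot}$ satisfies $|T|\le|\cN|$.
\end{lemma}

\begin{proof}
All separation is with respect to $\semi{\cdot}$. Let $p$ be the largest size of a $1$-separated subset of $\eta t\ball$, and let $p'$ be the largest size of a $3$-separated subset of $t\ball$. Both are positive. Both are finite, since $\semi{\cdot}$ is bounded by a multiple of the Euclidean norm.

Write each point of a $3$-separated subset of $t\ball$ as $\nu+q+y$, with $\nu\in\cN$, $q\in Q$, and $y\in\eta t\ball$. If two points share the same $\nu$, then their $y$-parts are at distance greater than $3-2=1$. Hence $p'\le p|\cN|$.

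Conversely, let $P\subseteq\eta t\ball$ be $1$-separated with $|P|=p$, and consider the points
\[
\frac9\gamma\,y+\frac3\gamma\,z,\qquad y\in P,\ z\in T.
\]
They lie in $(12\eta/\gamma)t\ball=t\ball$. Two of them with different $y$ are at distance greater than $9/\gamma-6/\gamma\ge3$, because $T\subseteq Q$. Two with the same $y$ and different $z$ are at distance greater than $3$. Hence $p|T|\le p'\le p|\cN|$, and we may cancel $p$.
\end{proof}

\section{Proof of the main result: Theorem~\ref{thm:main}}

\subsection{Core ingredients}
Two propositions provide the input for Lemma~\ref{lem:scales}. The first, proved in Section~\ref{sec:cover}, leads to the set $\cN$.

\begin{proposition}\label{prop:cover}
There are an absolute constant $C_0$ and, for each $\eta\in(0,1)$, a constant $C_\eta\ge1$, such that the following holds. Let $m\ge2$ and $N\ge C_0m$, and let $B$ be uniform in $\{\pm1\}^{m\times N}$, with columns $b_1,\dots,b_N$. With probability at least $3/4$, for every $\eta\in(0,1)$, every $t\ge1$ with $t^2\le C_\eta^{-1}\log(N/m)$, and every $J\subseteq[N]$ with $|J|\ge N/5$, there is a set $\cN_1\subseteq\R^m$ satisfying
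\[
\log|\cN_1|\le C_\eta t^2\log m
\qquad\text{and}\qquad
t\ball\subseteq\cN_1+\conv\{\pm b_j:j\in J\}+\eta t\ball.
\]
\end{proposition}

We call $B$ \emph{resilient} if it has this property.

The second proposition, proved in Section~\ref{sec:pack}, provides the set $T$. Let $A\in\R^{m\times n}$, let $D$ be diagonal and non-singular, and let $U\subseteq\R^m$ be a subspace. For $x\in\R^n$, put $\|x\|_D:=\|D^{-1}x\|_1$. With $\Pi$ the orthogonal projection onto the column space of $A$, define, for $z\in\R^m$,
\begin{equation}\label{eq:norms}
\|z\|_A:=\min\{\|x\|_D:Ax=\Pi z\}+\|z-\Pi z\|_2,
\qquad
\semi{z}:=\min_{u\in U}\|z-u\|_A.
\end{equation}
The first is a norm and the second is a seminorm vanishing on $U$. They satisfy $\semi{Ax}\le\|Ax\|_A\le\|x\|_D$. Let $Q:=\{z:\semi{z}\le1\}$.

\begin{proposition}\label{prop:pack}
Suppose that $AD$ satisfies $\NSP(s,\rho)$, where $s\ge4$ and $\rho\ge1$, and put $r:=\lfloor s/4\rfloor$. Let $\ell>r$ and $\lambda>0$. Let $x_1,\dots,x_\ell\in\R^n$ be $2$-sparse vectors with disjoint supports such that $\|x_i\|_D=1$ and $Ax_i\in U+\lambda\ball$ for every $i$. Then $Q\cap(\lambda/\sqrt r)\ball$ contains a set $T$ that is $1/(4\rho)$-separated in $\semi{\cdot}$ and satisfies
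\[
|T|\ge\Big(\frac{\ell}{4r}\Big)^{r/2}(10\rho)^{-\dim U}.
\]
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}
Fix $\rho\ge1$ and set
\[
\eta:=\frac1{48\rho},\qquad\theta:=\frac1{300},\qquad C_1:=C_{\eta/2},\qquad
c:=\min\Big\{\frac{\eta^2\theta^2}{24C_1},\ \frac1{40\log(10\rho)}\Big\}.
\]
The constant $C$ is taken sufficiently large in terms of these quantities and $C_0$. Let $N:=\lfloor n/2\rfloor$, and let $B\in\{\pm1\}^{m\times N}$ be any resilient matrix. The seed is $M:=[B\ B]$, with a column of ones appended if $n$ is odd.

Let $A:=M+E+W$ and let $U$ be the column space of $W$. Suppose, for a contradiction, that $AD$ satisfies $\NSP(s,\rho)$ while
\begin{equation}\label{eq:contra}
\|E\|_\frob^2<c\,ns\Lambda\qquad\text{and}\qquad\dim U<c\,s\log(n/s).
\end{equation}

We record two facts about $\Lambda$:
\begin{equation}\label{eq:facts}
\Lambda\ge\log C\qquad\text{and}\qquad\Lambda\log m\le2s\log(n/s).
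\end{equation}
The first follows from $n/m\ge C$ and $s\ge C$. For the second, if $s\le\sqrt n$, then $\Lambda\log m\le s\log n\le2s\log(n/s)$. Otherwise $s>\log m$, and $\Lambda\log m\le s\log(n/m)\le s\log(n/s)$. Put
\[
t:=\sqrt{\theta\Lambda/C_1}\qquad\text{and}\qquad\delta:=\tfrac12\eta t\sqrt{\theta s}.
\]
For large $C$ we have $1\le t^2\le C_1^{-1}\log(N/m)$.

\btopic{Light and heavy pairs}
Let $e_1,\dots,e_n$ be the columns of $E$. Call $j\in[N]$ \emph{good} if $\|e_j\|_2^2+\|e_{N+j}\|_2^2\le\delta^2$. By~\eqref{eq:contra}, the number of other indices in $[N]$ is at most
\[
\frac{\|E\|_\frob^2}{\delta^2}\le\frac{4cC_1n}{\eta^2\theta^2}\le\frac n6\le\frac N2.
\]
Order the good indices by the weight $\omega_j:=|D_{jj}|^{-1}+|D_{N+j,N+j}|^{-1}$. Let $J$ consist of the $\lceil N/5\rceil$ lightest and $I$ of the $\lceil N/5\rceil$ heaviest. Multiplying $D$ by a positive scalar does not change $\ker(AD)$, so we may assume that
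\begin{equation}\label{eq:weights}
\omega_j\le1\le\omega_i\qquad\text{for all }j\in J,\ i\in I.
\end{equation}
Define $\semi{\cdot}$ and $Q$ by~\eqref{eq:norms}.

\btopic{A covering from the light pairs}
For $j\in J$, the vector $b_j+e_j$ differs from the $j$th column of $A$ by an element of $U$. Hence $\semi{b_j+e_j}\le|D_{jj}|^{-1}\le1$, by~\eqref{eq:weights}. It follows that
\[
\conv\{\pm b_j:j\in J\}\subseteq Q+\conv\{\pm e_j:j\in J\}.
\]
Let $k:=\lceil\theta s\rceil\le2\theta s$, so that $\delta/\sqrt k\le\eta t/2$. By Maurey's lemma (Lemma~\ref{lem:Maurey}), the last convex hull lies in $\cN_2+\frac12\eta t\ball$ for a set $\cN_2$ with
\[
\log|\cN_2|\le k\log\frac{3eN}{k}\le2\theta s\log\frac{5n}{\theta s}\le4\theta s\log\frac ns.
\]
Since $B$ is resilient, $t\ball\subseteq\cN_1+\conv\{\pm b_j:j\in J\}+\frac12\eta t\ball$, where, by~\eqref{eq:facts},
\[
\log|\cN_1|\le C_1t^2\log m=\theta\Lambda\log m\le2\theta s\log\frac ns.
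\]
Thus~\eqref{eq:cover} holds for $\cN:=\cN_1+\cN_2$, and
\begin{equation}\label{eq:Nsmall}
\log|\cN|\le\frac{s}{50}\log\frac ns.
\end{equation}

\btopic{A packing from the heavy pairs}
For $i\in I$, let $x_i\in\R^n$ have entry $1/\omega_i$ in position $i$, entry $-1/\omega_i$ in position $N+i$, and zeros elsewhere. Then $\|x_i\|_D=1$ and $Mx_i=0$. Also $\|Ex_i\|_2\le\sqrt2\delta$, since $i$ is good and $\omega_i\ge1$. Hence $Ax_i\in U+\sqrt2\delta\ball$.

Apply Proposition~\ref{prop:pack} with $\lambda=\sqrt2\delta$ and $\ell=|I|\ge n/15$. Since $r\ge s/5$, we have $\lambda/\sqrt r\le\frac12\eta t\sqrt{10\theta}\le\eta t$. We obtain a $1/(4\rho)$-separated set $T\subseteq Q\cap\eta t\ball$ with
\[
\log|T|\ge\frac s{10}\log\frac{n}{15s}-\log(10\rho)\dim U
\ge\frac s{20}\log\frac ns-\frac s{40}\log\frac ns=\frac s{40}\log\frac ns,
\]
where we used $n/s\ge C\ge225$ and~\eqref{eq:contra}. Lemma~\ref{lem:scales}, with $\gamma=1/(4\rho)$, gives $|T|\le|\cN|$. This contradicts~\eqref{eq:Nsmall}. \qed

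\section{Resilient sign matrices: Proof of Proposition~\ref{prop:cover}}\label{sec:cover}

Let $\xi$ be uniform in $\{\pm1\}^m$. A \emph{slab} is a set of the form $\{x\in\R^m:|\inner xy|\le1\}$. Call $B$ \emph{balanced} if every intersection $H$ of at most $\sqrt{N/m}$ slabs satisfies
\begin{equation}\label{eq:balanced}
|\{j\in[N]:b_j\in H\}|\le\Big(\Pr\{\xi\in H\}+\frac1{10}\Big)N.
\end{equation}
We use two lemmas, proved in Sections~\ref{sec:balanced} and~\ref{sec:directions}. The second says that discarding vertices makes the polytope thin in only a few essentially different directions.

\begin{lemma}\label{lem:balanced}
If $N\ge C_0m$ for a sufficiently large absolute constant $C_0$, then a uniformly random $B\in\{\pm1\}^{m\times N}$ is balanced with probability at least $3/4$.
\end{lemma}

\begin{lemma}\label{lem:directions}
For every $\eps\in(0,1)$ there is $L_\eps\ge1$ with the following property. Let $m\ge2$, let $B$ be balanced, let $|J|\ge N/5$, and let $t\ge1$ satisfy $t^2\le L_\eps^{-1}\log(N/m)$. Then every subset $\cM$ of
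\[
Y:=\{y\in\ball:\ |\inner{b_j}{y}|\le t\text{ for all }j\in J\}
\]
that is $\eps$-separated in the Euclidean norm satisfies $\log(|\cM|+1)\le L_\eps t^2\log m$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
By Lemma~\ref{lem:balanced}, it is enough to show that a balanced $B$ is resilient. Put $\eps:=\eta/2$ and $C_\eta:=L_\eps/\eps^2$. Given $t$ and $J$, let $\cM$ be a maximal $\eps$-separated subset of $Y$, and set
\[
\cN_1:=\big\{t\eps(y_1+\dots+y_k):\ 0\le k\le\eps^{-2},\ y_1,\dots,y_k\in\cM\big\}.
\]
By Lemma~\ref{lem:directions}, $\log|\cN_1|\le\eps^{-2}\log(|\cM|+1)\le C_\eta t^2\log m$.

Start from any $z\in\ball$. As long as some $y\in\cM$ has inner product greater than $\eps$ with the current vector, subtract $\eps y$ from that vector. As in the analysis of the perceptron algorithm, each step lowers the squared Euclidean norm by more than $2\eps^2-\eps^2=\eps^2$. The process therefore stops after at most $\eps^{-2}$ steps, at some $z'\in\ball$ with $t(z-z')\in\cN_1$.

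We have $\inner{z'}{y}\le\eps$ for all $y\in\cM$. Every point of $Y$ is within distance $\eps$ of $\cM$, so $\inner{z'}{y}\le\eta$ for all $y\in Y$. Put $h(y):=\max_{j\in J}|\inner{b_j}{y}|$. For any $y\ne0$, the vector $y/\max\{\|y\|_2,h(y)/t\}$ belongs to $Y$, and hence
\[
\inner{tz'}{y}\le\eta\max\{t\|y\|_2,h(y)\}\le h(y)+\eta t\|y\|_2.
\]
The right-hand side is the support function of the compact convex set $\conv\{\pm b_j:j\in J\}+\eta t\ball$. This set therefore contains $tz'$, which proves the inclusion.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:balanced}}\label{sec:balanced}
Closed half-spaces in $\R^m$ have VC dimension $m+1$. By the Sauer--Shelah lemma, they cut out at most $(eN/(m+1))^{m+1}\le(eN/m)^{2m}$ subsets of any $N$ points. A slab is an intersection of two half-spaces, or the whole space. So the sets $H$ in~\eqref{eq:balanced} cut out at most $\exp(4\sqrt{Nm}\log(eN/m))$ subsets. By Theorem~\ref{thm:VC}, the probability that $B$ is not balanced is at most
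\[
8\exp\Big(4\sqrt{Nm}\log\frac{eN}m-\frac N{3200}\Big).
\]
If $C_0$ is large enough, this is at most $8e^{-N/6400}\le1/4$. \qed

\subsection{Proof of Lemma~\ref{lem:directions}}\label{sec:directions}
Let $\kappa\in(0,1]$ be the constant of Theorem~\ref{thm:minoration}, and set
\[
\beta:=\frac{\kappa\eps^2}{40t}\qquad\text{and}\qquad q:=\Big\lceil\exp\Big(\frac{400t^2}{\kappa^2\eps^2}\Big)\Big\rceil.
\]
If $L_\eps\ge802/(\kappa\eps)^2$, then $q\le\sqrt{N/m}$. We claim that
\begin{equation}\label{eq:Mbound}
|\cM|<q\,(2m+1)^{1/\beta^2}.
\end{equation}
Since $t\ge1$ and $m\ge2$, this gives the lemma for a suitable $L_\eps$.

For $y\in\ball$, round each coordinate of $y/\beta$ towards zero. The result is an integer vector $u$ with $\|u\|_1\le\|u\|_2^2\le\beta^{-2}$, and there are at most $(2m+1)^{1/\beta^2}$ such vectors. If~\eqref{eq:Mbound} fails, then some distinct $y_1,\dots,y_q\in\cM$ have the same rounding. The set $V:=\{y_i-y_1:i\in[q]\}$ is $\eps$-separated, and its elements satisfy $\|y\|_2\le2$ and $\|y\|_\infty\le2\beta$. Let $f(x):=\max_{y\in V}\inner xy$. Theorem~\ref{thm:minoration} gives
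\[
\Ex f(\xi)\ge\kappa\min\Big\{\eps\sqrt{\log q},\ \frac{\eps^2}{2\beta}\Big\}\ge20t.
\]

Let $\xi^{(i)}$ be obtained from $\xi$ by replacing $\xi_i$ with an independent copy $\xi_i'$. If $y^*\in V$ attains the maximum defining $f(\xi)$, then $f(\xi)-f(\xi^{(i)})\le|\xi_i-\xi_i'|\,|y^*_i|$. The Efron--Stein inequality~\cite[Theorem~3.1]{BLM} yields
\[
\operatorname{Var}f(\xi)\le\sum_{i=1}^m\Ex\big(f(\xi)-f(\xi^{(i)})\big)_+^2\le2\,\Ex\|y^*\|_2^2\le8.
\]
By Chebyshev's inequality, $\Pr\{f(\xi)\le2t\}\le8/(18t)^2<1/20$.

Now let $H:=\{x:|\inner xy|\le2t\text{ for all }y\in V\}$. This is an intersection of at most $q$ slabs, and $\Pr\{\xi\in H\}<1/20$. Since $y_1,\dots,y_q\in Y$, it contains $b_j$ for every $j\in J$. Then~\eqref{eq:balanced} gives $|J|\le3N/20<N/5$, a contradiction. \qed

\section{Separated images: Proof of Proposition~\ref{prop:pack}}\label{sec:pack}

We begin as in~\cite{FPRU}, by showing that
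\begin{equation}\label{eq:lower}
\|Ax\|_A\ge\|x\|_D/\rho\qquad\text{for every $s$-sparse }x.
\end{equation}
Let $S$ be the support of $x$ and suppose that $Av=Ax$. Then $D^{-1}(x-v)\in\ker(AD)$. As $D$ is diagonal, \eqref{eq:weak} gives $\|(x-v)_S\|_D\le\rho\|v_{\bar S}\|_D$. Therefore $\|x\|_D\le\|v_S\|_D+\rho\|v_{\bar S}\|_D\le\rho\|v\|_D$, which proves~\eqref{eq:lower}.

By Lemma~\ref{lem:code}, there is a family $\mathcal F$ of at least $(\ell/4r)^{r/2}$ subsets of $[\ell]$, each of size $r$, any two of which share fewer than $r/2$ elements. Choose $g_i\in\lambda\ball$ with $Ax_i-g_i\in U$. For independent uniform signs, $\Ex\|\sum_{i\in F}\pm g_i\|_2^2\le r\lambda^2$. So for each $F\in\mathcal F$ we may fix signs $\sigma_{F,i}$ for which
\[
z_F:=\frac1r\sum_{i\in F}\sigma_{F,i}\,g_i\in\frac\lambda{\sqrt r}\ball,
\qquad\text{and put}\qquad
v_F:=\frac1r\sum_{i\in F}\sigma_{F,i}\,x_i.
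\]
The supports of the $x_i$ are disjoint, so $\|v_F\|_D=1$ and $\|Av_F\|_A\le1$. Since $Av_F-z_F\in U$, we get $z_F\in Q$. For distinct $F,F'\in\mathcal F$, the vector $v_F-v_{F'}$ has at most $4r\le s$ non-zero entries, and $\|v_F-v_{F'}\|_D\ge|F\triangle F'|/r>1$. By~\eqref{eq:lower},
\begin{equation}\label{eq:sep}
\|Av_F-Av_{F'}\|_A>1/\rho.
\end{equation}

It remains to pass from $\|\cdot\|_A$ to $\semi{\cdot}$. Call $F'$ a \emph{neighbour} of $F$ if $\semi{z_{F'}-z_F}\le1/(4\rho)$; in particular, $F$ is its own neighbour. Fix $F$, and for each neighbour $F'$ choose $u_{F'}\in U$ with
\[
\|Av_{F'}-Av_F-u_{F'}\|_A\le1/(4\rho).
\]
These vectors have $\|u_{F'}\|_A\le9/4$. By~\eqref{eq:sep}, they are at pairwise distance greater than $1/(2\rho)$. In the normed space $(U,\|\cdot\|_A)$, the balls of radius $1/(4\rho)$ around them are disjoint and lie in the ball of radius $9/4+1/(4\rho)$ around the origin. Comparing volumes, $F$ has at most $(1+9\rho)^{\dim U}\le(10\rho)^{\dim U}$ neighbours.

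Repeatedly select a remaining member of $\mathcal F$ and discard its neighbours. The vectors $z_F$ of the selected members form the required set $T$. \qed

\section{Seeds with RIP: Proof of Corollary~\ref{cor:RIP}}\label{sec:RIP}

Let $c_0$ be the constant $c$ of Theorem~\ref{thm:main} for $\rho=1$. Put
\[
d:=\big\lfloor\min\{c_0/2,\ \delta/4\}\,s\log(n/s)\big\rfloor\le\delta m/4
\qquad\text{and}\qquad k:=\lfloor cs\rfloor.
\]
We have $k\log(en/k)\le c\,(2+\log(1/c))\,s\log(n/s)$. Take $c$ small and then $C$ large, both in terms of $\delta$. Then $k\ge1$, and Theorem~\ref{thm:RIP} provides $G_0\in\{\pm1\}^{d\times n}$ such that $G_0/\sqrt d$ has RIP of order $k$ with parameter $\delta/4$.

Stack $\lfloor m/d\rfloor$ copies of $G_0$ and add zero rows to form $G\in\R^{m\times n}$. Since $1-\delta/4\le d\lfloor m/d\rfloor/m\le1$, the matrix $G/\sqrt m$ has RIP of order $k$ with parameter $\delta/2$. Moreover, $\rank G\le d<c_0s\log(n/s)$.

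As $m\ge d$, Theorem~\ref{thm:RIP} and Proposition~\ref{prop:cover} show that some resilient $B$ also satisfies $\|Bx\|_2\le2\sqrt m\|x\|_2$ for all $k$-sparse $x$. Let $M$ be the seed built from this $B$ in Section~\ref{sec:mainproof}. By the Cauchy--Schwarz inequality, $\|Mx\|_2\le3\sqrt m\|x\|_2$ for all $k$-sparse $x$. Hence
\[
M':=G+\frac\delta6M
\]
has entries in $[-2,2]$, and $M'/\sqrt m$ has RIP of order $k$ with parameter $\delta$.

If $(M'+E)D$ satisfies $\NSP(s)$, then so does $(M+\frac6\delta E+\frac6\delta G)D$. Theorem~\ref{thm:main}, with $W=\frac6\delta G$, gives $\|E\|_\frob^2\ge(\delta/6)^2c_0\,ns\Lambda$. Requiring also that $c\le(\delta/6)^2c_0$ completes the proof. \qed

\section{Concluding remarks and further research}

In the range of Corollary~\ref{cor:distance}, the worst-case cost of mending a bounded seed has order $\sqrt{ns\Lambda}$. For $s\ge\log m$, independent noise, as proposed in~\cite{AHT}, achieves this order. We have not tried to optimise constants, and we do not know whether designed perturbations have a better leading constant. Our lower bound also leaves out the case in which $n/m$ is close to one. The seed is found by the probabilistic method, and an explicit one would be of interest.

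Remark~\ref{rem:decoder} concerns decoders that are stable for approximately sparse signals. No such bound holds for unrestricted decoders of exactly sparse signals. Indeed, if $m\ge2s$, an arbitrarily small generic perturbation makes any seed injective on $s$-sparse vectors. Our methods do not address what efficient decoders can achieve in that setting.

\begin{thebibliography}{99}

\bibitem{AHT} E.~Aigner-Horev, D.~Hefetz, and M.~Trushkin, \emph{Smoothed analysis in compressed sensing}, arXiv:2505.05188, 2025.

\bibitem{AMS} S.~Artstein, V.~Milman, and S.~J.~Szarek, \emph{Duality of metric entropy}, Ann. of Math. \textbf{159} (2004), 1313--1328.

\bibitem{BDDW} R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin, \emph{A simple proof of the restricted isometry property for random matrices}, Constr. Approx. \textbf{28} (2008), 253--263.

\bibitem{BGIKS} R.~Berinde, A.~C.~Gilbert, P.~Indyk, H.~Karloff, and M.~J.~Strauss, \emph{Combining geometry and combinatorics: a unified approach to sparse signal recovery}, Proc. 46th Allerton Conference, 2008.

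\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration inequalities}, Oxford University Press, 2013.

\bibitem{CDD} A.~Cohen, W.~Dahmen, and R.~DeVore, \emph{Compressed sensing and best $k$-term approximation}, J. Amer. Math. Soc. \textbf{22} (2009), 211--231.

\bibitem{DMMM} M.~Derezi\'nski, M.~W.~Mahoney, R.~A.~Meyer, and C.~Musco, \emph{From smoothed analysis to backward error: the power of adaptive perturbations}, arXiv:2611.18545, 2026.

\bibitem{DGL} L.~Devroye, L.~Gy\"orfi, and G.~Lugosi, \emph{A probabilistic theory of pattern recognition}, Springer, 1996.

\bibitem{DIPW} K.~Do~Ba, P.~Indyk, E.~Price, and D.~P.~Woodruff, \emph{Lower bounds for sparse recovery}, Proc. SODA, 2010.

\bibitem{FPRU} S.~Foucart, A.~Pajor, H.~Rauhut, and T.~Ullrich, \emph{The Gelfand widths of $\ell_p$-balls for $0<p\le1$}, J. Complexity \textbf{26} (2010), 629--640.

\bibitem{FR} S.~Foucart and H.~Rauhut, \emph{A mathematical introduction to compressive sensing}, Birkh\"auser, 2013.

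\bibitem{GG} A.~Y.~Garnaev and E.~D.~Gluskin, \emph{On widths of the Euclidean ball}, Soviet Math. Dokl. \textbf{30} (1984), 200--204.

\bibitem{GLT} O.~Gu\'edon, A.~E.~Litvak, and K.~Tatarko, \emph{Random polytopes obtained by matrices with heavy tailed entries}, arXiv:1811.12007, 2018.

\bibitem{HS} M.~A.~Herman and T.~Strohmer, \emph{General deviants: an analysis of perturbations in compressed sensing}, arXiv:0907.2955, 2009.

\bibitem{KKMR} J.~Kelner, F.~Koehler, R.~Meka, and D.~Rohatgi, \emph{On the power of preconditioning in sparse linear regression}, Proc. FOCS, 2021.

\bibitem{LM} G.~Lecu\'e and S.~Mendelson, \emph{Sparse recovery under weak moment assumptions}, J. Eur. Math. Soc. \textbf{19} (2017), 881--904.

\bibitem{LN} N.~Linial and I.~Novik, \emph{How neighborly can a centrally symmetric polytope be?}, Discrete Comput. Geom. \textbf{36} (2006), 273--281.

\bibitem{LPRT} A.~E.~Litvak, A.~Pajor, M.~Rudelson, and N.~Tomczak-Jaegermann, \emph{Smallest singular value of random matrices and geometry of random polytopes}, Adv. Math. \textbf{195} (2005), 491--523.

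\bibitem{Liv} G.~V.~Livshyts, \emph{The smallest singular value of heavy-tailed not necessarily i.i.d.\ random matrices via random rounding}, J. Anal. Math. \textbf{145} (2021), 257--306.

\bibitem{Oli} R.~I.~Oliveira, \emph{The lower tail of random quadratic forms with applications to ordinary least squares}, Probab. Theory Related Fields \textbf{166} (2016), 1175--1194.

\bibitem{Pis} G.~Pisier, \emph{Remarques sur un r\'esultat non publi\'e de B.~Maurey}, S\'eminaire d'Analyse Fonctionnelle 1980--1981, \'Ecole Polytechnique, 1981.

\bibitem{ST} D.~A.~Spielman and S.-H.~Teng, \emph{Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time}, J. ACM \textbf{51} (2004), 385--463.

\bibitem{Tal} M.~Talagrand, \emph{Upper and lower bounds for stochastic processes}, Springer, 2014.

\bibitem{Val} L.~G.~Valiant, \emph{Graph-theoretic arguments in low-level complexity}, Proc. MFCS, 1977.

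\bibitem{ZWJ} Y.~Zhang, M.~J.~Wainwright, and M.~I.~Jordan, \emph{Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators}, Electron. J. Stat. \textbf{11} (2017), 752--799.

\end{thebibliography}

\appendix

\section{Standard tools}

The first tool is Talagrand's version of Sudakov's minoration for random signs.

\begin{theorem}[{\cite[Section~5.3]{Tal}}]\label{thm:minoration}
There is an absolute constant $\kappa\in(0,1]$ with the following property. Let $V\subseteq\R^m$ be finite, with $\|y-y'\|_2\ge a$ for distinct $y,y'\in V$ and $\|y\|_\infty\le b$ for all $y\in V$. If $|V|\ge2$ and $\xi$ is uniform in $\{\pm1\}^m$, then
\[
\Ex\max_{y\in V}\inner{\xi}{y}\ge\kappa\min\big\{a\sqrt{\log|V|},\ a^2/b\big\}.
\]
\end{theorem}

The second is the Vapnik--Chervonenkis inequality.

\begin{theorem}[{\cite[Theorem~12.5]{DGL}}]\label{thm:VC}
Let $\mu$ be a probability measure on a finite set, and let $\mu_N$ be the empirical measure of $N$ independent samples. If a family $\mathcal H$ of sets cuts out at most $G$ subsets of any $N$ points, then, for every $\eps>0$,
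\[
\Pr\Big\{\sup_{H\in\mathcal H}|\mu_N(H)-\mu(H)|>\eps\Big\}\le8Ge^{-N\eps^2/32}.
\]
\end{theorem}

\begin{lemma}[Maurey; see~\cite{Pis}]\label{lem:Maurey}
Let $J\subseteq[N]$ be non-empty, let $e_j\in\delta\ball$ for $j\in J$, and let $1\le k\le N$ be an integer. Then $\conv\{\pm e_j:j\in J\}\subseteq\cN_2+(\delta/\sqrt k)\ball$ for a set $\cN_2$ of size at most $(3eN/k)^k$.
\end{lemma}

\begin{proof}
A point of the convex hull is the mean of a random vector with values in $\{\pm e_j\}$. The average of $k$ independent copies has expected squared distance at most $\delta^2/k$ from that point. There are at most $\binom{2N+k}{k}\le(3eN/k)^k$ possible averages.
\end{proof}

\begin{lemma}[{\cite[Lemma~2.3]{FPRU}}]\label{lem:code}
For integers $1\le r<\ell$, there is a family of at least $(\ell/4r)^{r/2}$ subsets of $[\ell]$, each of size $r$, any two of which share fewer than $r/2$ elements.
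\end{lemma}

\begin{theorem}[{\cite{BDDW}; see also~\cite[Chapter~9]{FR}}]\label{thm:RIP}
For every $\delta\in(0,1)$ there is $C>0$ such that, if $1\le k\le n$, $d\ge Ck\log(en/k)$, and $G$ is uniform in $\{\pm1\}^{d\times n}$, then $G/\sqrt d$ has RIP of order $k$ with parameter $\delta$ with probability at least $1/2$.
\end{theorem}

\section{Independent signs: Proof of Proposition~\ref{prop:signs}}\label{app:signs}

Put $A:=M+R$, $\theta:=2^{-16}$, and $h:=\theta/(K^2\sqrt s)$. Consider the deterministic set
\[
\mathcal V:=\{u\in h\Z^n:\ \|u\|_1\le12\sqrt s,\ \|u\|_2\ge1/2\}.
\]
We first show that, with the stated probability,
\begin{equation}\label{eq:grid}
\|Au\|_2\ge\sqrt m/16\qquad\text{for all }u\in\mathcal V.
\end{equation}

Let $k:=\lceil12K^2s/\theta\rceil$ and $L:=\log(en/m)\ge1$. Then $k\le\eps m/L$ with $\eps:=13/(\theta C)$. Each element of $h^{-1}\mathcal V$ is a sum of at most $k$ signed standard basis vectors, so $|\mathcal V|\le\binom{2n+k}k\le(3en/k)^k$. The function $x\log(3en/x)$ increases on $(0,3n]$. Hence, for large $C$,
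\[
\log|\mathcal V|\le\frac{\eps m}L\Big(L+\log L+\log\frac3\eps\Big)\le\eps\Big(2+\log\frac3\eps\Big)m\le\frac m{1024}.
\]

Fix $u\in\mathcal V$. The variable $(Ru)_i$ is symmetric, with second moment $\|u\|_2^2$ and fourth moment at most $3\|u\|_2^4$. The Paley--Zygmund inequality gives $\Pr\{|(Ru)_i|\ge\|u\|_2/2\}\ge3/16$. By symmetry, $\Pr\{|(Au)_i|\ge1/4\}\ge3/32$, whatever the value of $(Mu)_i$. The rows are independent. By Hoeffding's inequality, this event occurs for at least $m/16$ rows, except with probability $e^{-m/512}$. A union bound over $\mathcal V$ shows that~\eqref{eq:grid} fails with probability at most $e^{-m/1024}$.

Now fix $R$ satisfying~\eqref{eq:grid}. Suppose that~\eqref{eq:rnsp}, with $\rho=1/2$ and $\tau=32/\sqrt m$, fails for a unit vector $v$ and a set $S$. Then $\|v_{\bar S}\|_1<2\sqrt s$, so $\|v\|_1\le3\sqrt s$. Also $\|Av\|_2<\sqrt m/32$.

Round the coordinates of $v$ independently to adjacent multiples of $h$, obtaining a random vector $u$ with $\Ex u=v$. Then $\Ex|u_j|=|v_j|$ and $\operatorname{Var}u_j\le\min\{h^2,h|v_j|\}$. Since $\|A\|_{\frob,s}\le2K\sqrt{ms}$, the squared lengths of the $s$ longest columns of $A$ sum to at most $4K^2ms$, and every other column has squared length at most $4K^2m$. Consequently,
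\[
\Ex\|A(u-v)\|_2^2\le4K^2ms\,h^2+4K^2m\,h\|v\|_1\le16\theta m.
\]
In addition, $\Ex\|u-v\|_2^2\le3\theta$ and $\Ex\|u\|_1\le3\sqrt s$. By Markov's inequality, there is an outcome in which none of these three quantities exceeds four times the stated bound. For that outcome $u\in\mathcal V$ and
\[
\|Au\|_2<\sqrt m/32+\sqrt{64\theta m}=\sqrt m/16,
\]
contradicting~\eqref{eq:grid}. \qed

\section{A sparse perturbation: Proof of Proposition~\ref{prop:sparse}}\label{app:sparse}

Let $d:=\lceil128\log n/\log m\rceil\le129\log n/\log m$. Then $ds\le129m^{1/3}$, so $4ds\le\sqrt m$ for large $m$. Choose the supports of the columns of $X$ independently and uniformly among the $d$-subsets of $[m]$. For $F\subseteq[n]$, let $\Gamma(F)$ be the union of the supports of the columns in $F$. We claim that, with positive probability,
\begin{equation}\label{eq:expand}
|\Gamma(F)|\ge\tfrac{15}{16}\,d|F|\qquad\text{whenever }|F|\le2s.
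\end{equation}
Fix $F$ of size $u\le2s$ and reveal its $du$ support elements one at a time. Each repeats an earlier one with conditional probability at most $du/(m-d)\le m^{-1/2}$. For large $m$, the probability of more than $du/16$ repetitions is therefore at most $2^{du}m^{-du/32}\le m^{-du/64}\le n^{-2u}$. The claim follows from $\sum_{u\ge1}n^u\,n^{-2u}<1$. Fix $X$ satisfying~\eqref{eq:expand}.

Let $\|M\|_\infty\le1$ and $0\ne v\in\ker(M+5sX)$. Relabel the columns so that $|v_1|\ge\dots\ge|v_n|$, and put $S:=[s]$ and $\Gamma:=\Gamma(S)$. It suffices to prove that $\|v_S\|_1<\|v\|_1/2$.

Assign each row of $\Gamma$ to the first column that has a one in it. Let $c_j$ count the ones of column $j$ that lie in rows of $\Gamma$ assigned to other columns. A column $j\in S$ is assigned $d-c_j$ rows. The triangle inequality in each row gives
\begin{equation}\label{eq:rows}
\|(Xv)_\Gamma\|_1\ge\sum_{j\in S}(d-c_j)|v_j|-\sum_{j=1}^nc_j|v_j|\ge d\|v_S\|_1-2\sum_{j=1}^nc_j|v_j|.
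\end{equation}

For $u\le s$, we have $\sum_{j\le u}c_j=du-|\Gamma([u])|\le du/16$. If $F\subseteq\bar S$ and $|F|\le s$, then
\[
\sum_{j\in S\cup F}c_j\le d|S\cup F|-|\Gamma(S\cup F)|\le ds/8.
\]
For $u>s$, the set $[u]\setminus S$ splits into at most $u/s$ such sets $F$. Hence $\sum_{j\le u}c_j\le du/8$ for every $u\in[n]$. Since $|v_j|$ is non-increasing, summation by parts gives $\sum_jc_j|v_j|\le d\|v\|_1/8$.

On the other hand, $5s\|(Xv)_\Gamma\|_1=\|(Mv)_\Gamma\|_1\le ds\|v\|_1$. Substituting both estimates into~\eqref{eq:rows} yields
\[
\|v_S\|_1\le\Big(\frac15+\frac14\Big)\|v\|_1<\frac12\|v\|_1,
\]
as required. \qed

\end{document}
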